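\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{Nucleation of synchrony in concave\\ Integrate and Fire oscillators with random phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ globally coupled Integrate and Fire oscillators with additive pulses $\alpha/N$, $0<\alpha<1$, absorption, and independent uniform initial phases. The oscillators are concave: they accelerate towards the threshold along a smooth curve $E(\phi)$ with $E''/E'$ bounded below by a positive constant. For identical oscillators we prove an all-or-nothing law. Either no avalanche of size of order $N$ occurs in bounded time, or the whole population synchronizes in a time independent of $N$, except with exponentially small probability. A differential system for the first cycle decides between the two cases. The second holds for $E(\phi)=\phi^a$, for every $a>1$ and every $\alpha$. In this second case synchronization also survives a small disorder whose width $D$ does not depend on $N$: with independent uniform thresholds it fails, as $N\to\infty$, with probability $\exp(-\alpha/D+O(\log(1/D)))$.
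\end{abstract}

\section{Introduction}

Fireflies, pacemaker cells and neurons interact through brief pulses, and are often described as Integrate and Fire (IF) oscillators. The collective behavior of such a population depends on the curve along which each oscillator charges. If the oscillators slow down as they approach the threshold, Mirollo and Strogatz \cite{MS} proved that global excitatory coupling synchronizes them.

Oscillators that speed up, called concave in \cite{B}, are known mainly for the opposite tendency. Finite populations have stable asynchronous and clustered states \cite{MS08,KT}. In the continuum limit, Mauroy and Sepulchre \cite{MS13} and Carrillo, Dou, Roux and Zhou \cite{CDRZ} proved convergence to the asynchronous state, under conditions on the curve and on the initial density. These results concern solutions whose firing rate stays finite, and the dynamics after a blow-up is left open in \cite{CDRZ}. Recurrent blow-ups have been constructed in a different, noisy model at strong coupling \cite{ST}. O'Keeffe \cite{OK} recently obtained exact synchronization probabilities for $N\le5$ in a related model with exponential curves and uniform initial states.

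The closest work is that of Bottani \cite{B95,B}, who showed that with additive pulses a large group can absorb a smaller one in spite of concavity, while two groups of similar size may stay apart forever. For $E(\phi)=\phi^a$ and uniform initial phases, the simulations in \cite{B} show two regimes. For $a$ close to $1$ the probability of synchronization is less than one and appears not to depend on $N$. For larger $a$ it increases with $N$. Bottani attributed the second regime to a large avalanche of the oscillators that start on the flat part of the curve.

This suggests a question. If a macroscopic avalanche occurs within a bounded time, can the population still end up only partly synchronized? The group formed by the avalanche could be too small to overcome the concavity, or it could meet a rival.

In this article we show that, for uniform initial phases and every curve satisfying (\ref{H}) below, neither happens when $N$ is large. At most one macroscopic group is born, and however small a fraction of the population it holds, it absorbs everything in bounded time. For $\phi^a$ this nucleus exists for all $a>1$, so the plateau found in \cite{B} at small concavity does not persist as $N\to\infty$. The proof follows the finite population through and beyond the blow-up, and it tolerates quenched disorder.

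Section \ref{identical} gives the criterion for a nucleus, proves the all-or-nothing law, and applies it to several curves. Section \ref{disorder} treats a spread of thresholds. Section \ref{conclusion} discusses the results and their limits. Two technical steps on the first cycle are left to the appendices.

\subsection{Models}

Each oscillator $O_i$, $i=1,\dots,N$, has a phase $\phi_i$ that grows at unit speed, and a state $E_i=E(\phi_i)$. We assume throughout that, for some $\gamma>0$,
\begin{equation}
E\in C^1[0,1]\cap C^3(0,1],\quad E(0)=0,\quad E(1)=1,\quad E''\ge\gamma E'>0\ \text{ on }(0,1].
\label{H}
\end{equation}
We keep the name ``concave oscillators'' of \cite{B}, although $E$ is a convex function in the usual sense. Write $\Phi=E^{-1}$, $F=E'\circ\Phi$ and $F_1=E'(1)>1$. Between pulses $\dot E_i=F(E_i)$, and $F'\ge\gamma$.

Fix $0<\alpha<1$ and put $\delta=\alpha/N$. The threshold of $O_i$ is $\theta_i\in[1-D,1]$, where $0\le D\le(1-\alpha)/2$. Identical oscillators correspond to $D=0$. An oscillator at or above its threshold fires: it is reset to $0$ and adds $\delta$ to the other states. This may cause further firings at the same instant, and together they form an {\sl avalanche}. An oscillator that has fired stays at $0$ until the avalanche ends (absorption). Quantities at time $t$ are taken after any avalanche at that time. The {\sl mass} $|B|$ of a set $B$ of oscillators or of firings is its cardinality divided by $N$. Unless stated otherwise, positive constants depend only on $E$ and $\alpha$.

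We use four elementary facts.
\begin{enumerate}
\item[(P1)] While neither of two oscillators fires, their order is preserved, and in time $t$ the gap between their states is multiplied by at least $e^{\gamma t}$. Indeed pulses do not change this gap, and $F'\ge\gamma$.
\item[(P2)] While neither fires, the gap between their phases does not increase, because $\Phi$ is a concave function.
\item[(P3)] A pulse $p$ advances the phase of an oscillator that does not fire by at least $p/F_1$. An oscillator reset a time $L$ ago, which has since received pulses of total $p$, has phase at most $L+\Phi(p)$. Indeed a pulse arriving after a total $p'$ finds a state at least $p'$, and advances the phase by at most $\Phi(p'+\delta)-\Phi(p')$.
\item[(P4)] Successive firings of $O_i$ are separated by at most $1$ and by at least $\tau=(1-\alpha)/(2F_1)$. Indeed, from its reset until $E_i$ reaches $1-D$, no oscillator fires twice, since those that have been reset lie below $O_i$. Pulses thus supply at most $\alpha$ of this rise.
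\end{enumerate}

Number the oscillators by decreasing initial phase. We call a population {\sl $\varepsilon$-regular} if
\[
D\le\varepsilon,\qquad 1/N\le\varepsilon,\qquad |\phi_j(0)-(1-j/N)|\le\varepsilon\quad\text{for all }j.
\]
For independent phases uniform on $[0,1]$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} shows that the last condition fails with probability at most
\begin{equation}
2e^{-2N\varepsilon^2}.
\label{DKW}
\end{equation}

\section{Identical oscillators}
\label{identical}

\subsection{The first cycle}

We begin with a continuum of oscillators that have not yet fired. As in \cite{MS13,CDRZ}, we label them by their rank $y\in[0,1)$. As in \cite{CDRZ}, we use the mass $x$ of past firings as a clock. Let $u(x,y)$ be the state of oscillator $y$, let $v=-\partial_yu$ be the spacing of the states, and let $r=dt/dx$ be the inverse of the firing rate. Then
\begin{equation}
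\begin{aligned}
\partial_xu&=\alpha+F(u)\,r(x), & u(0,y)&=E(1-y),\\
\partial_xv&=F'(u)\,v\,r(x), & v(0,y)&=E'(1-y),\\
r(x)&=(V(x)-\alpha)/F_1, & V(x)&=v(x,x).
\end{aligned}
\label{fluid}
\end{equation}
The formula for $r$ comes from differentiating $u(x,x)=1$. Here $F$ is extended beyond $1$ as a nondecreasing $C^2$ function, constant beyond $2$; the extension does not affect $V$. Define
\[
x_*=\inf\{x<1: V(x)\le\alpha\},\qquad s=1-x_*,
\]
with $x_*=1$ if the set is empty. Thus $s$ is the fraction of the population that has not yet fired when the firing rate becomes infinite.

Appendix \ref{appA} checks that (\ref{fluid}) has a unique solution for $x\le x_*$, $x<1$. In this range $V$ is $C^1$, $0\le r\le1$, $u(x,x)=1$ and $v=-\partial_yu>0$. The following monotonicity is the reason why two nuclei cannot form.

\begin{lemma}\label{mono}
$V$ is strictly decreasing. If $s>0$, then $v(x_*,y)<\alpha$ for all $y\in(x_*,1)$.
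\end{lemma}

\begin{proof}
From (\ref{fluid}),
\begin{equation}
\partial_x\log\frac{v}{F(u)}=-\alpha\frac{F'(u)}{F(u)},\qquad \frac{v}{F(u)}=1\ \text{ at }x=0.
\label{comp}
\end{equation}
We integrate along the trajectory of $y$, using its level $\zeta$ as the variable. For $y\ge x$ this gives
\begin{equation}
\log\frac{F_1}{v(x,y)}=\int_{E(1-y)}^1\omega(\zeta)\frac{F'(\zeta)}{F(\zeta)}\,d\zeta.
\label{weight}
\end{equation}
Here $\omega(\zeta)=\alpha/(\alpha+F(\zeta)r(\xi))$ if $y$ crosses the level $\zeta$ at clock value $\xi\le x$, and $\omega(\zeta)=1$ if it has not yet reached $\zeta$.

Suppose that $V$, hence $r$, is nonincreasing on $[0,x]$. Take $y\le x$, $y'>y$ and $x'=\min(x,y')$, and compare (\ref{weight}) at $(y,y)$ and at $(x',y')$. Oscillator $y'$ crosses each level of $[E(1-y),1]$ later than $y$, or has not crossed it, so its weight there is at least as large. It also has the extra range $[E(1-y'),E(1-y)]$. On that range $\omega\ge\alpha/(\alpha+F_1)$, and $F'/F$ has integral at least $\gamma(y'-y)$. Hence
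\begin{equation}
\log V(y)-\log v(x',y')\ge\frac{\alpha\gamma}{\alpha+F_1}(y'-y).
\label{strict}
\end{equation}
Taking $y'=x>0$ and $y\uparrow x$ gives $V'(x)<0$. Since $V'(0)=-\alpha F'(1)<0$, the continuous function $V'$ can have no first zero. The second assertion is (\ref{strict}) with $y=x=x_*$.
\end{proof}

Let $T_N$ be the time of the first avalanche that contains all $N$ oscillators. Identical oscillators remain in phase from then on.

\begin{theorem}\label{main}
Assume (\ref{H}) and $0<\alpha<1$. Let the oscillators be identical, with independent uniform initial phases.
\begin{enumerate}
\item[(i)] If $s>0$, there are constants $T,C,c$ such that $\mathbb P(T_N\le T)\ge1-Ce^{-cN}$ for all $N$.
\item[(ii)] If $s=0$, then for each fixed $t$ the largest mass of an avalanche in $[0,t]$ tends to $0$ in probability. If moreover $E\in C^3[0,1]$ and $V(1^-)>\alpha$, then $\mathbb P(T_N\ge c\log N)\to1$ for some $c>0$.
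\end{enumerate}
\end{theorem}

\subsection{Proof of synchronization}

There are three steps: the first cycle produces at most one large group, small groups stay small for a long time, and a large group surrounded by small ones grows. We allow $D>0$ in all of them, for use in section \ref{disorder}.

\paragraph{Birth of the nucleus.}
The next lemma transfers Lemma \ref{mono} to a finite population. It is proved in appendix \ref{appB}.

\begin{lemma}\label{birth}
Given $\ell>0$, every $\varepsilon$-regular population with $\varepsilon$ small enough has the following properties.
\begin{enumerate}
\item[(i)] If $s>0$, there is an avalanche $A_0$ of mass at least $s-\ell$, at a time $g_0\le1$, by the end of which every oscillator has fired. All earlier avalanches have mass at most $\ell$.
\item[(ii)] If $s=0$, then in every avalanche the oscillators firing for the first time have mass at most $\ell$. If $E\in C^3[0,1]$ and $V(1^-)>\alpha$, one can take $\ell=C\varepsilon$.
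\end{enumerate}
\end{lemma}

\paragraph{Absence of rivals.}
Let $B$ be an avalanche, and let $f$ be the mass of its members that fire for the first time. Each other member last fired in some earlier avalanche. Call the earliest of these the {\sl parent} of $B$, and let $w$ be the mass of the members of $B$ that last fired in the parent ($w=0$ if there is no parent). By (P4), the parent precedes $B$ by at least $\tau$.

\begin{lemma}\label{small}
There is a constant $\Lambda\ge1$ such that $|B|\le\Lambda(f+w+D)$.
\end{lemma}

\begin{proof}
We may assume that $B$ has a parent. Let $O_i$ be a member that last fired in the parent, and let $O_j$ be a member whose last firing is the most recent. Just after that firing, $E_j=0$ and $E_i\ge\alpha(|B|-f-w)$, because $O_i$ has received the pulses of all members reset after it. Put $\lambda=e^{\gamma\tau}>1$. By (P1) and (P4), just before $B$,
\begin{equation}
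E_i-E_j\ge\lambda\alpha(|B|-f-w).
\label{gap}
\end{equation}
At that moment $E_i\le1$. Also $E_j\ge1-D-\alpha|B|$, since $O_j$ fires in $B$. Therefore $(\lambda-1)|B|\le\lambda(f+w)+D/\alpha$.
\end{proof}

This is a finite-$N$ counterpart of the global bounds on the firing rate known in the continuum \cite{MS13,CDRZ}.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $S(t)$ be the largest mass of an avalanche up to time $t$, with $S=0$ for $t<0$. Lemmas \ref{birth} and \ref{small} give $S(t)\le\Lambda(\ell+S(t-\tau))$, so
\[
S(t)\le(2\Lambda)^{1+t/\tau}\ell.
\]
By (\ref{DKW}) this holds for each fixed $\ell$ with probability tending to one. Under the additional hypotheses take $\varepsilon=N^{-1/3}$ and $\ell=C\varepsilon$. Then $S(c\log N)\to0$ for small $c$.
\end{proof}

\paragraph{Growth of the nucleus.}
Now let $s>0$. Starting from $A_0$, define $A_{k+1}$ as the avalanche in which the last member of $A_k$ to fire again does so. Let $g_k$ be the time of $A_k$ and $\mu_k=|A_k|$. By (P4), $\tau\le g_{k+1}-g_k\le1$.

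Call a firing in $(g_k,g_{k+1})$ {\sl early} if the oscillator has already fired at or after $g_k$, and let $q_k$ be the number of early firings. Every member of $A_k$ that does not fire early belongs to $A_{k+1}$, so
\begin{equation}
\mu_{k+1}\ge\mu_k-q_k/N.
\label{loss}
\end{equation}
Let $Y$ denote the common state of these members, and put $\theta_{\min}=\min_i\theta_i$.

\begin{lemma}\label{early}
If $q_k\ge1$, then $q_k\delta<D$, and every member of $A_k$ with threshold at most $\theta_{\min}+q_k\delta$ fires early. In particular $q_k/N\le D/\alpha$ always, and $q_k=0$ for identical oscillators.
\end{lemma}

\begin{proof}
An oscillator reset at or after $g_k$ has state at most $Y$. So $Y\ge\theta_{\min}$ when the first early firing occurs, and $Y\ge\theta_{\min}+q_k\delta$ at the end of the avalanche containing the last one. At that time $Y$ is below the thresholds of all members of $A_k$ that have not fired again, and in particular $Y<1$.
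\end{proof}

We next make the positive feedback of \cite{B} quantitative. In each cycle, an oscillator that follows the nucleus gains phase from the pulse of the nucleus. It loses ground only through the pulses emitted between the two, and this loss is small if few oscillators lie in between. Choose $y_0\in(0,1)$ and set $c_0$, $K$ so that
\[
\Phi(\alpha y_0)\le\frac{\alpha s}{16F_1},\qquad c_0=\min\Big(\tau,\frac{\alpha s}{8F_1}\Big),\qquad K=\lceil1/c_0\rceil.
\]
Assume from now on that
\begin{equation}
D\le\frac{\alpha s}{32F_1},\qquad (K+1)\frac D\alpha\le\frac{\min(y_0,s)}4.
\label{Dsmall}
\end{equation}

\begin{lemma}\label{lag}
Let $\mu_k\ge s/4$ and $h\ge0$. Suppose that the firings in $(g_k,g_k+h]\cap(g_k,g_{k+1})$ have total mass at most $y_0$. Then every oscillator that fires in $[g_k,g_k+h]$ either fires early or fires in $[g_{k+1},g_{k+1}+\max(h-c_0,0)]$.
\end{lemma}

\begin{proof}
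Let $g_k+L$ be the first firing time of $O_j$ in $[g_k,g_k+h]$. If $g_k+L\ge g_{k+1}$ we are done, since $g_{k+1}-g_k\ge c_0$. Otherwise we may suppose that $O_j$ neither fires early nor belongs to $A_{k+1}$.

At time $g_k+L$ the phase of $O_j$ is $0$, and $\Phi(Y)\le h+\Phi(\alpha y_0)$ by (P3). By (P2) this phase gap does not grow afterwards. Imagine the pulses of $A_{k+1}$ delivered continuously, in the order of the firings, and stop as soon as $Y\ge1-D$, possibly at the start. Since $\Phi(1-D)\ge1-D$, at this stage
\[
\phi_j\ge1-D-h-\Phi(\alpha y_0).
\]
The members of $A_k$ with state $Y$ have still to fire. Their pulses total at least $\alpha s/4-D$, by Lemma \ref{early}. So by (P3), after $A_{k+1}$,
\[
\phi_j\ge1-h+\frac{\alpha s}{4F_1}-\Phi(\alpha y_0)-2D\ge1-h+c_0.
\]
Thus $O_j$ fires within a further time $h-c_0$.
\end{proof}

\begin{proposition}\label{growth}
If $s>0$, there are constants $\varepsilon_0$ and $k_0$ such that every $\varepsilon_0$-regular population satisfies, for all $k\ge k_0$,
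\begin{equation}
\mu_k\ge1-2KD/\alpha,\qquad N(1-\mu_{k+K})\le q_k+\dots+q_{k+K-1}.
\label{final}
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\mu_k\ge s/2$ and that one of the following holds:
\begin{enumerate}
\item[(a)] all avalanches in $(g_k,g_{k+K})$ other than the $A_i$ have mass at most $y_0/4$;
\item[(b)] $\mu_k\ge1-y_0/2$.
\end{enumerate}
We claim that
\begin{equation}
\mu_{k+K}\ge\min(1,\mu_k+y_0/2)-(q_k+\dots+q_{k+K-1})/N.
\label{block}
\end{equation}
For $k\le i\le k+K$ put $z_i=\min(1,\mu_k+y_0/2)-(q_k+\dots+q_{i-1})/N$. Let $h_i$ be the least $h\ge0$ such that at least $z_iN$ distinct oscillators fire in $[g_i,g_i+h]$. Then $h_k\le1$. By (\ref{loss}) and (\ref{Dsmall}), $\mu_i\ge s/4$ and $z_i-\mu_i\le y_0/2$.

For $i<k+K$ consider the firings in $(g_i,g_i+h_i]\cap(g_i,g_{i+1})$. The early ones have mass at most $D/\alpha$. The others are made by distinct oscillators outside $A_i$. In case (a), those strictly before $g_i+h_i$ have mass at most $y_0/2$ by minimality of $h_i$, and those at $g_i+h_i$ have mass at most $y_0/4$. In case (b), they have mass at most $1-\mu_i\le y_0/2+KD/\alpha$. In both cases the total is at most $y_0$. Lemma \ref{lag} therefore gives $h_{i+1}\le\max(h_i-c_0,0)$. Hence $h_{k+K}=0$, which is (\ref{block}).

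Put $k_0=K\lceil4/y_0\rceil$ and $T=1+k_0$, so that $g_{k_0}\le T$. We check (a) up to time $T$. Now let $S(t)$ be the largest mass of an avalanche up to time $t$ other than the $A_i$. Such an avalanche $B$ has mass at most $\ell$ if it precedes $A_0$. If it follows $A_0$, then $f=0$. If its parent is some $A_i$, the members coming from the parent fire early, so $w\le D/\alpha$. Otherwise $w\le S(t-\tau)$. By Lemma \ref{small},
\[
S(t)\le\Lambda\big(S(t-\tau)+\ell+2D/\alpha\big),\qquad\text{so}\qquad S(T)\le(2\Lambda)^{1+T/\tau}(\ell+2D/\alpha).
\]
Since $T$ does not depend on $\ell$ or $\varepsilon_0$, we can choose $\ell\le s/2$ and then $\varepsilon_0$ so that Lemma \ref{birth} applies, (\ref{Dsmall}) holds, and $S(T)\le y_0/4$.

Starting from $\mu_0\ge s/2$, (\ref{block}) gives by induction
\[
\mu_{pK}\ge\min(1-KD/\alpha,\ s/2+py_0/4)\qquad\text{for }pK\le k_0.
\]
Thus $\mu_{k_0}\ge1-KD/\alpha$. By (\ref{loss}), $\mu_k\ge1-2KD/\alpha\ge1-y_0/2$ for $k_0\le k<k_0+K$. From there on case (b) applies, and (\ref{block}) yields (\ref{final}) by induction on $k$.
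\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $D=0$, Proposition \ref{growth} gives $\mu_{k_0}=1$. So $T_N\le T$ in every $\varepsilon_0$-regular population. Apply (\ref{DKW}), enlarging $C$ to cover $N<1/\varepsilon_0$.
\end{proof}

\subsection{Small and large concavities}

The slopes of $E$ at its two ends often suffice to decide whether $s>0$.

\begin{proposition}\label{slopes}
Put $\beta=\alpha^2F_1/(F_1^2-\alpha F_1+\alpha^2)$. If $E'(0)<\beta$ then $s>0$. If $E'(0)\ge\alpha$ then $s=0$. Whenever $s>0$, we have $\beta\le E'(s)\le\alpha$.
\end{proposition}

\begin{proof}
Integrating the second line of (\ref{fluid}) along the trajectory of $x$ gives
\begin{equation}
V(x)=E'(1-x)\exp\int_{E(1-x)}^1\frac{F'(\zeta)\,d\zeta}{F(\zeta)+\alpha/r(\xi)},
\label{Vint}
\end{equation}
where $\xi$ is again the clock value at which $\zeta$ is crossed. By Lemma \ref{mono}, $\alpha/r\ge p_0:=\alpha/r(0)=\alpha F_1/(F_1-\alpha)$. Hence
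\[
E'(1-x)\le V(x)\le E'(1-x)\,\frac{F_1+p_0}{E'(1-x)+p_0}.
\]
The right side is less than $\alpha$ exactly when $E'(1-x)<\beta$. The assertions follow, since $E'$ is strictly increasing, $V>\alpha$ before $x_*$, and $V(x_*)=\alpha$ if $s>0$.
\end{proof}

\paragraph{Power laws.}
Every curve satisfying (\ref{H}) with $E'(0)=0$ thus has a nucleus, however weak the coupling. For the curves of \cite{B} we can also say how the nucleus disappears in the linear limit.

\begin{theorem}\label{power}
Let $E(\phi)=\phi^a$ with $a>1$, and let $0<\alpha<1$. Identical oscillators with independent uniform phases synchronize completely within a time $T(a,\alpha)$, with probability at least $1-Ce^{-cN}$. Moreover
\begin{equation}
\Big(\frac{\alpha^2}{a^2-\alpha a+\alpha^2}\Big)^{1/(a-1)}\le s\le\Big(\frac\alpha a\Big)^{1/(a-1)},
\qquad
\lim_{a\downarrow1}s^{\,a-1}=\frac{\alpha^2}{1-\alpha+\alpha^2}.
\label{spower}
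\end{equation}
\end{theorem}

\begin{proof}
Condition (\ref{H}) holds with $\gamma=a-1$. Theorem \ref{main} and Proposition \ref{slopes} give everything except the upper bound on the limit.

Take $a$ close to $1$, so that $s<\alpha/2$ and $a2^{1-a}>\alpha$. For $\xi\le1/2$ we have $V(\xi)\ge a2^{1-a}$, hence
\[
\alpha/r(\xi)\le p_1:=\frac{\alpha a}{a2^{1-a}-\alpha}.
\]
Since $\partial_xu\ge\alpha$, levels $\zeta\le\alpha/2$ are crossed at $\xi\le1/2$. Keeping only these levels in (\ref{Vint}) at $x=x_*$, we obtain
\[
\alpha\ge E'(s)\,\frac{F(\alpha/2)+p_1}{E'(s)+p_1},\qquad\text{that is,}\qquad as^{a-1}\le\frac{\alpha p_1}{F(\alpha/2)+p_1-\alpha}.
\]
As $a\downarrow1$, $F(\alpha/2)\to1$ and $p_1\to\alpha/(1-\alpha)$. The last bound tends to $\alpha^2/(1-\alpha+\alpha^2)$.
\end{proof}

For $\alpha=1/2$ this gives $s=3^{-(1+o(1))/(a-1)}$. One should not expect to see the nucleus unless $Ns$ exceeds one, and this matches the two regimes of \cite{B}. For $a=1.005$, $1.05$, $1.1$ and $N\le2000$, where no dependence on $N$ was observed, (\ref{spower}) gives $Ns<1$. For $a=1.55$, $2$ and $N\ge500$, where the probability rose with $N$, it gives $Ns>12$.

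\paragraph{Two solvable families.}
For $E(\phi)=(e^{\gamma\phi}-1)/(e^\gamma-1)$ we have $F'=\gamma$, so $V(x)=F_1\exp(\gamma\int_0^xr-\gamma x)$. Put $\sigma=\alpha/F_1=\alpha(1-e^{-\gamma})/\gamma$. Then $W=F_1/V$ solves $W'=\gamma((1+\sigma)W-1)$ with $W(0)=1$. Solving $W=1/\sigma$ gives
\[
x_*=\min\Big(1,\ \frac{2\log(1/\sigma)}{\gamma(1+\sigma)}\Big).
\]
For each $\alpha$, there is a nucleus for large $\gamma$ and none for small $\gamma$.

For $E(\phi)=-\kappa^{-1}\log(1-(1-e^{-\kappa})\phi)$ with $\kappa>0$, we have $F'/F=\kappa$. By (\ref{comp}), $V(x)=\kappa^{-1}(e^\kappa-1)e^{-\alpha\kappa x}$. If $\alpha\le1/2$ then $V(1^-)>1$ for every $\kappa$. A large concavity alone therefore does not create a nucleus.

\paragraph{Uniform initial states.}
It was noted in \cite{B} that the initial packing disappears if the states, rather than the phases, are drawn uniformly. For identical oscillators we then have $\mathbb P(T_N\ge c\log N)\to1$, for every curve satisfying (\ref{H}).

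To see this, note that with probability tending to one the ordered initial states are within $\varepsilon=N^{-1/3}$ of the points $1-j/N$. By (P1), the members of an avalanche $B$ that fire for the first time then span a gap of at least $f-3\varepsilon$, and they lie above the other members. Adding (\ref{gap}) gives $f-3\varepsilon+\lambda\alpha(|B|-f-w)\le\alpha|B|$, or
\[
(1-\alpha)f+(\lambda-1)\alpha(|B|-f)\le\lambda\alpha w+3\varepsilon.
\]
So $|B|\le C(w+\varepsilon)$, and we conclude as in Theorem \ref{main}(ii).

\section{Systems with quenched disorder}
\label{disorder}

Different thresholds on a common curve give the oscillators different free periods. This is the disorder on the frequencies that was studied for linear oscillators in \cite{B}; see also \cite{SU}. As in \cite{B}, we say that the population synchronizes completely if, from some time on, every avalanche contains all $N$ oscillators.

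There is an obstruction for any curve, which is the first of the locking conditions of \cite{B}. If the two lowest thresholds differ by more than $\delta$, an avalanche of the whole population is followed by an avalanche of one oscillator. When a nucleus exists and the thresholds are uniform, this obstruction gives the probability of failure up to a power of $D$.

\begin{theorem}\label{dis}
Assume (\ref{H}), $0<\alpha<1$ and $s>0$, and let the initial phases be independent and uniform on $[0,1]$. There are constants $D_0,T,C,c$ such that the following hold for $0<D\le D_0$.
\begin{enumerate}
\item[(i)] For any thresholds in $[1-D,1]$, with probability at least $1-Ce^{-cN}$, every interval $[t,t+1]$ with $t\ge T$ contains an avalanche of mass at least $1-CD$.
\item[(ii)] Let the thresholds be independent and uniform on $[1-D,1]$, and let ${\cal P}_N$ be the probability of complete synchronization. With the constant $K$ of Proposition \ref{growth},
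\[
e^{-\alpha/D}\le\liminf_{N\to\infty}(1-{\cal P}_N)\le\limsup_{N\to\infty}(1-{\cal P}_N)\le6\,D^{-K-1}e^{-\alpha/D}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $D_0\le\varepsilon_0$. Part (i) follows from (\ref{DKW}), (\ref{final}) and $g_{k+1}-g_k\le1$.

In part (ii), the two lowest thresholds differ by more than $\delta$ with probability $(1-\delta/D)^N\to e^{-\alpha/D}$. This proves the lower bound.

For the upper bound we may assume that the population is $\varepsilon_0$-regular. The integers $q_k$ are bounded by Lemma \ref{early}; let $q=\limsup_kq_k$. By (\ref{final}), at most $Kq$ oscillators are missing from $A_k$ for all large $k$. If $q=0$, then eventually $A_k$ contains everyone and there are no early firings, so synchronization is complete.

If $q\ge1$, choose a large $k$ with $q_k=q$. Let $n(q)$ be the number of thresholds not exceeding $\theta_{\min}+q\delta$. By Lemma \ref{early}, $q\delta<D$, and each of these oscillators either fires early or is missing from $A_k$. Hence
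\begin{equation}
n(q)\le(K+1)q.
\label{sparse}
\end{equation}

It remains to bound the probability that (\ref{sparse}) holds for some integer $1\le q<D/\delta$. Given $\theta_{\min}$, the other thresholds are independent and uniform on $[\theta_{\min},1]$. So $n(q)$ dominates a binomial variable $Z$ with parameters $N-1$ and $q\delta/D$. Its mean is $\nu q$, where $\nu=\alpha(N-1)/(ND)$, and $\nu>1$ for $N\ge2$ and small $D_0$. Markov's inequality gives
\[
\mathbb P\big(Z\le(K+1)q\big)\le\nu^{(K+1)q}\,\mathbb E\,\nu^{-Z}\le\big(\nu^{K+1}e^{1-\nu}\big)^q.
\]
For small $D_0$ the last bracket is at most $1/2$, so the sum over $q\ge1$ is at most $2\nu^{K+1}e^{1-\nu}$. Finally $\nu\to\alpha/D$ as $N\to\infty$, and $2e<6$.
\end{proof}

\section{Conclusion}
\label{conclusion}

For concave oscillators started from uniform phases, the first cycle decides whether a large population synchronizes in bounded time. Concavity helps in two ways. It makes the firing rate increase throughout the first cycle, so a macroscopic avalanche, once started, carries along all the oscillators that have not yet fired. It also spreads out the oscillators that have been reset, so no rival group forms while the nucleus grows.

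The crossover between small and large concavities depends on the family of curves. For power laws it is a finite-size effect, with a nucleus that is exponentially small in $1/(a-1)$. For exponential curves it is a true transition between bounded and diverging synchronization times.

We have not determined the final state when $s=0$, where microscopic groups may still grow over times of order $\log N$ or longer. Our constants $T$, $c$ and $D_0$ are not sharp, and they are not uniform as $a\downarrow1$. The joint limit in which $(a-1)\log N$ stays bounded would be the natural setting for the plateau observed in \cite{B}.

\appendix

\section{Solution of the equations of the first cycle}
\label{appA}

Fix $b<1$, and for the moment replace $r$ in (\ref{fluid}) by its truncation to $[0,1]$. For $0\le x\le b$ the system is an ordinary differential equation for $(u,v)$ in the Banach space $C[0,b]^2$. Its right side is continuous in $x$, and locally Lipschitz in $(u,v)$ where $u>0$. The function $u$ stays bounded and at least $E(1-b)$, and $v>0$ grows at most exponentially. So there is a unique solution on $[0,b]$, and the solutions for different $b$ agree.

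Once the continuous function $r$ is known, the first line of (\ref{fluid}) is a scalar equation with $C^2$ data. Differentiating it in $y$ shows that $v=-\partial_yu$ and that $v$ is $C^1$. Thus $V$ is $C^1$. By (\ref{comp}), $v\le F(u)$.

As long as $\alpha\le V<\alpha+F_1$ the truncation is inactive, and
\[
\frac d{dx}u(x,x)=\big(F(u(x,x))-F_1\big)\,r(x).
\]
Since $u(0,0)=1$, this forces $u(x,x)=1$, and hence $V\le F_1$. By continuity the truncation is inactive up to $x_*$.

If $E\in C^3[0,1]$ and $E'(0)>0$, then $F$ is $C^2$ up to $0$, and the same argument works with $b=1$.

\section{The first cycle of a finite population}
\label{appB}

\paragraph{Comparison with the continuum.}
Fix $0<x_0<x_*$ and $b\in(x_0,1)$. In this appendix constants may depend on $x_0$ and $b$. Let $m(t)$ be the inverse of $x\mapsto\int_0^xr$, and define $t_0$ by $m(t_0)=x_0$. Let $M(t)$ be the mass of the firings in $[0,t]$. We show that in an $\varepsilon$-regular population with $\varepsilon$ small:
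\begin{enumerate}
\item[(B1)] $|M-m|\le C\varepsilon$ on $[0,t_0]$, so each avalanche in $[0,t_0]$ has mass at most $2C\varepsilon$;
\item[(B2)] in $[0,t_0]$ no oscillator fires twice, and no $O_j$ with $j/N\ge x_0+C\varepsilon$ fires;
\item[(B3)] $|E_j(t_0)-u(x_0,j/N)|\le C\varepsilon$ whenever $x_0+C\varepsilon\le j/N\le b$.
\end{enumerate}

The function $z(t,y)=u(m(t),y)-\alpha m(t)$ solves $\partial_tz=F(z+\alpha m)$. For $j\le bN$ let $z_j$ solve $\dot z_j=F(z_j+\alpha M)$, starting from the initial state of $O_j$. Until $O_j$ fires, its state is $z_j$ plus $\delta$ times the number of firings so far. The arguments of $F$ stay above $E((1-b)/2)$, where $F$ is Lipschitz. Gronwall's inequality gives
\[
|z_j(t)-z(t,j/N)|\le C_0I(t),\qquad I(t)=\varepsilon+\int_0^t|M-m|.
\]

The function $H(t,y)=z(t,y)+\alpha y-1$ vanishes at $y=m(t)$, and $\partial_yH=\alpha-v(m(t),y)$. Since $v$ is nondecreasing in $x$, for $y\le m(t)$ we have $v(m(t),y)\ge V(y)\ge V(x_0)>\alpha$. By continuity there are $\eta,\rho>0$, with $x_0+2\rho\le b$, such that
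\[
\partial_yH\le-\eta\qquad\text{for }t\le t_0,\quad 0\le y\le m(t)+2\rho.
\]
Put $C_1=1+(C_0+2)/\eta$ and $\Delta=C_1I$. Consider a time $t\le t_0$ with $\Delta(t)\le\rho$.

For the upper bound on $M$, let $n$ be the least integer with $n/N>m(t)+\Delta(t)$. Then
\[
z_n(t)+n\delta\le1-\eta\Delta(t)+C_0I(t)\le1-2\varepsilon<1-D.
\]
Since $z_n$ increases, the state of $O_n$ stays below $1-D$ during $[0,t]$ as long as at most $n$ firings have occurred. So do the states of the $O_j$ with $j>n$, and of all oscillators already reset. Only $O_1,\dots,O_{n-1}$ can fire, once each, so an $n$-th firing does not occur. Thus $M(t)\le m(t)+\Delta(t)$.

For the lower bound, suppose that $M(t)<m(t)-\Delta(t)$, and put $n=NM(t)+1$. Then
\[
z_n(t)+\alpha M(t)\ge1+\eta(\Delta(t)-\varepsilon)-C_0I(t)-\varepsilon>1.
\]
Hence $O_1,\dots,O_n$ have all fired, which contradicts the definition of $n$.

We have shown that $|M-m|\le C_1I$ as long as $\Delta\le\rho$. Therefore $I(t)\le\varepsilon e^{C_1t}$ in that range, and for small $\varepsilon$ the range is all of $[0,t_0]$. This proves (B1). The argument for the upper bound, at $t=t_0$, proves (B2). The estimate on $z_j$ then gives (B3).

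\paragraph{Proof of Lemma \ref{birth}(i).}
We may assume $\ell<s$. Put $y_1=x_*+\ell/2$ and $G(x,y)=u(x,y)+\alpha(y-x)-1$. We have $G(x_*,x_*)=0$, and by Lemma \ref{mono} $G(x_*,y)$ is strictly increasing for $y>x_*$. So there is $d>0$ with $G(x_*,y)\ge3d$ on $[y_1,1)$. Choose $b\in(y_1,1)$ with $F_1(1-b)\le d$. Then choose a positive $x_0\in(x_*-\ell/4,x_*)$ with $G(x_0,y)\ge2d$ on $[y_1,b]$.

For small $\varepsilon$, each $O_j$ with $j\ge y_1N$ has not fired by time $t_0$, and
\begin{equation}
E_j(t_0)+(j-1)\delta-\alpha M(t_0)\ge1.
\label{domino}
\end{equation}
Indeed, for $j\le bN$ the left side is at least $1+2d-O(\varepsilon)$, by (B1) and (B3). For $j>bN$, (P2) shows that $E_j(t_0)$ lies at most $F_1(1-b+3\varepsilon)$ below $E_{\lfloor bN\rfloor}(t_0)$, so the left side is at least $1+d-O(\varepsilon)$.

By (\ref{domino}), if at least $j-1$ firings have occurred by the end of an avalanche later than $t_0$, then $O_1,\dots,O_j$ have all fired, so at least $j$ firings have occurred. Let $A_0$ be the first avalanche by the end of which at least $\lceil y_1N\rceil-1$ firings have occurred. It is later than $t_0$ by (B1), and no later than time $1$. By induction on $j$, every oscillator has fired by its end. Its mass is therefore at least $1-y_1\ge s-\ell$. The avalanches between $t_0$ and $A_0$ have total mass at most $y_1-x_0+C\varepsilon\le\ell$, and earlier ones are covered by (B1). \qed

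\paragraph{Proof of Lemma \ref{birth}(ii).}
Avalanches up to $t_0$ have mass at most $2C\varepsilon$. By (B1) and (B2), the oscillators that have not fired by $t_0$ have mass at most $1-x_0+C\varepsilon$. Since $x_*=1$, we can take $1-x_0\le\ell/2$, which proves the first assertion.

Suppose now that $E\in C^3[0,1]$ and $V(1^-)>\alpha$. Proposition \ref{slopes}, which uses only Lemma \ref{mono}, gives $E'(0)>0$, so we may take $b=1$. We can choose $\eta$ and $\rho$ independently of $x_0$ so that $\partial_yH\le-\eta$ for $y\le\min(1,m(t)+2\rho)$. The constants $C_0$ and $C_1$ are then also independent of $x_0$. The condition $x_0+2\rho\le b$ served only to ensure $n\le bN$, and this now holds whenever $m+\Delta<1$. Hence (B1) and (B2) hold with $x_0=1-C_2\varepsilon$ for a large enough constant $C_2$, and we can take $\ell=O(\varepsilon)$. \qed

\end{document}
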